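\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\cL}{\mathcal L}
\newcommand{\hL}{\hat{\mathcal L}}
\newcommand{\bL}{\bar{\mathcal L}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}

\title{Limits of Black-box Variational Inference\\ under Noise of Unknown Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The convergence theorem for TrustVI, a stochastic trust-region algorithm for variational inference, takes the size of the Monte Carlo noise as an input. Implementations estimate it. We show that no algorithm can do without this input. We construct a two-parameter variational family for which every black-box algorithm fails, on some Bayesian model, to drive the gradient of the evidence lower bound (ELBO) to zero. The ELBO is smooth and concave, and its estimator is unbiased and locally bounded. For general stochastic objectives, we determine how much must be known. One algorithm can handle a set of noise growth rates if and only if a single function dominates them all. An algorithm that converges whenever the noise grows like $\|\omega\|^a$, $a\ge1$, has gradients no smaller than $n^{-1/(2a)}$ after $n$ draws on some problem with \emph{bounded} noise, up to logarithmic factors. This exponent is sharp. Weaker information suffices if a stationary point exists. For mean-field Gaussian families, a restarted form of TrustVI needs no noise bound.
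\end{abstract}

\section{Introduction}

Black-box variational inference (VI) is meant to run on models that nobody has analyzed. Its guarantees should therefore ask for little that must be derived from the model. TrustVI, due to Regier, Jordan, and McAuliffe~\cite{trustvi}, comes close. Their theorem states that the gradient of the objective tends to zero almost surely, provided that the objective is smooth and bounded above. The noise need only be subgaussian at each iteration. Its scale may grow at any rate as the iterate moves.

The minibatch sizes, however, depend on that scale. The authors point out that the subgaussian parameters must be known. Their implementation substitutes estimates from past draws, and doubles or halves its minibatches accordingly. Can the theorem be extended to such a rule, or to a better one?

This article shows that it cannot, whatever the algorithm. Suppose an algorithm gets arbitrarily close to stationarity on problems with bounded noise. Then there is a smooth concave problem in two variables, with locally bounded noise, on which its gradients are almost surely unbounded (Theorem~\ref{thm:main}). The objective is the ELBO of a model with a proper posterior, and it does not help to evaluate the log density and all its derivatives at arbitrary points (Theorem~\ref{thm:vi}).

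The construction also measures the cost of caution. Convergence is an asymptotic property, so one might hope to secure it for a wide class of noise and still be fast when the noise turns out to be mild. That too is impossible. An algorithm that converges under exponential noise growth has a logarithmic rate on some problem with bounded noise (Theorem~\ref{thm:speed}). Simple algorithms match our lower bounds, which gives the classification in Table~\ref{tab}.

\begin{table}[t]
\centering
\caption{Does one algorithm drive the gradient to zero on every problem in the class? All objectives are smooth and bounded above, and $D\ge2$. ``Yes'' holds almost surely. ``No'' holds even for convergence in probability and concave objectives. For $D=1$ every entry is ``yes'' (Theorem~\ref{thm:free}b).}
\label{tab}
\vspace{4pt}
\begin{tabular}{llll}
\toprule
 & \textbf{integrable} & \textbf{locally bounded} & \textbf{known growth}\\
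\textbf{objective has} & \textbf{noise} & \textbf{noise} & \textbf{rate of noise}\\
\midrule
bounded superlevel sets & yes (Theorem~\ref{thm:restart}) & yes & yes\\
a stationary point & no (Theorem~\ref{thm:main}b) & yes (Theorem~\ref{thm:free}a) & yes\\
no further property & no & no (Theorem~\ref{thm:main}a) & yes (Theorem~\ref{thm:envelope})\\
\bottomrule
\end{tabular}
\end{table}

Work since TrustVI has relaxed the assumption of bounded variance in two ways. Analyses of black-box VI derive an explicit growth bound for the noise from smoothness of the model~\cite{domke,labarriere}. Patel and Zhang~\cite{patel} allow general noise, and show that SGD either converges to a stationary point or escapes to infinity. To control the gradient in the second case, they restrict the noise again. Our results show that every algorithm needs such a restriction.

The closest lower bounds concern a finite budget. They include bounds for finding stationary points~\cite{arjevani,drori}, for adapting to unknown problem constants~\cite{attia,carmon,khaled}, and, recently, for Gaussian VI~\cite{park}. In these bounds the hard problem changes with the budget, so they are compatible with convergence on every fixed problem. To our knowledge, ours are the first to exclude convergence itself for a smooth objective with an unbiased, locally bounded estimator.

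We borrow two devices from statistics. Bahadur and Savage~\cite{bahadur} moved a mean by means of an event too rare to observe. Devroye~\cite{devroye} and Gy\"orfi et al.~\cite{gyorfi} built single distributions that defeat an estimator at infinitely many sample sizes. The difficulty in optimization is that the algorithm may report any good point, and one stationary point anywhere would rescue it. We must mislead it infinitely often without creating such a point, and without losing concavity or the bound on curvature. Our positive results adapt classical ideas, which we credit in Section~\ref{sec:upper}.

\section{Background}

Let $p(z)$ be the joint density of latent variables $z$ and the observed data. Let $q_\omega$, for $\omega\in\R^D$, be the law of $g_\omega(e)$, where the \emph{seed} $e$ has a fixed base distribution. The ELBO is
\begin{align}
\cL(\omega)\triangleq\E\,\hL(\omega;e),\qquad\text{where}\qquad
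\hL(\omega;e)\triangleq\log p(g_\omega(e))-\log q_\omega(g_\omega(e)).\label{elbo}
\end{align}
At iteration $k$, TrustVI builds a quadratic model of $\cL$ from one minibatch and maximizes it over steps of length at most $\delta_k$. Call the predicted gain $m_k'$. A second minibatch, evaluated at both ends of the step, gives an observed gain $\ell_k'$. The step is taken if
\begin{align}
\ell_k'\ge\eta m_k'\ge\lambda\delta_k^2,\label{accept}
\end{align}
where $\eta\in(0,1/2]$ and $\lambda>0$. The radius then becomes $\min(\gamma\delta_k,\delta_{\max})$, where $\gamma>1$. After a rejection it becomes $\delta_k/\gamma$.

The analysis in~\cite{trustvi} does not use the special form of $\hL$, so we begin with general objectives. A \emph{problem} is a measurable function $\hL(\omega;e)$ that is twice continuously differentiable in $\omega$. Its objective is $\cL\triangleq\E\hL(\cdot\,;e)$. Without loss of generality, $e$ is uniform on $(0,1)$. The first condition is the one that~\cite{trustvi} places on the objective.

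\begin{condition}\label{cond:L}
$\cL$ is bounded above and $\nabla\cL$ is Lipschitz.
\end{condition}

The second is assumed of all problems. It makes sampled gradients and Hessians unbiased.

\begin{condition}[Integrable noise]\label{cond:int}
For every $R$, $\;\E\sup_{\|\omega\|\le R}\big(|\hL|+\|\nabla\hL\|+\|\nabla^2\hL\|\big)<\infty$.
\end{condition}

We measure the noise by
\begin{align}
M_R(e)\triangleq\sup_{\|\omega\|\le R}\Big(\|\nabla\hL(\omega;e)-\nabla\cL(\omega)\|+\|\nabla^2\hL(\omega;e)-\nabla^2\cL(\omega)\|\Big)
\end{align}
and by $\sigma(R)\triangleq(\E M_R^2)^{1/2}$. The noise is \emph{bounded} if $\sup_{R,e}M_R(e)<\infty$. It is \emph{locally bounded} if $\sup_eM_R(e)<\infty$ for every $R$. In that case the observed gain for any given step is a bounded random variable. It is therefore subgaussian, as Condition~4 of~\cite{trustvi} requires.

An \emph{envelope} is a continuous increasing bijection $\Phi:[0,\infty)\to[1,\infty)$. Let $\mathcal P(\Phi)$ be the set of problems that satisfy Condition~\ref{cond:L} and have $\sigma(R)=O(\Phi(R))$ as $R\to\infty$. The implied constant is not known to the algorithm.

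At time $n=1,2,\ldots$, an \emph{algorithm} selects a seed $e_n$, receives the whole function $\hL(\cdot\,;e_n)$, and reports a point $\omega_n$. Its choices are measurable functions of its observations and its internal randomness. Thus $n$ counts draws, and memory and computation are free. TrustVI with any data-driven minibatch sizes is an algorithm in this sense: it reports its current iterate after each draw. An algorithm \emph{converges} on a problem if $\|\nabla\cL(\omega_n)\|\to0$.

\section{Wedge problems}\label{sec:wedge}

Our problems have a gentle slope that never levels off. To make the gradient small, an algorithm must travel far, and so it must choose a direction. We then add a steep penalty outside a wedge that omits this direction. The penalty is carried by seeds so rare that the algorithm has not yet seen one. The slope continues inside the wedge, so the process can be repeated.

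\subsection{Notation}

Let $D=2$, and write $\omega=(x,y)$ and $\omega_n=(x_n,y_n)$. For $D>2$, let the problem ignore the remaining coordinates. We fix three smooth functions.
\begin{itemize}
\item The \emph{slope} $h:\R\to\R$ is convex, is affine for $x\le2$, and equals $1/\log x$ for $x\ge3$. Thus $h>0$, $h'<0$, and both $h'$ and $h''$ are bounded.
\item The \emph{hinge} $\rho:\R\to\R$ vanishes on $(-\infty,0]$, has $\rho'=1$ on $[1,\infty)$, and has $0\le\rho''\le2$. Let $\rho_K(t)\triangleq K^2\rho(t/K)$.
\item The \emph{kernel} $\kappa$ is an even probability density supported in the unit disc. It is there only so that our objectives are exactly ELBOs (Section~\ref{sec:model}).
\end{itemize}

\subsection{Making a cut}

A \emph{cut} has rational slopes $a<b$ in $[0,1]$, an integer offset $c\ge2$, and an integer steepness $K\ge1$. Its penalty is
\begin{align}
P(x,y)\triangleq\rho_K(y-bx-c)+\rho_K(ax-y-c).
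\end{align}
The penalty is convex and nonnegative, with $\|\nabla P\|\le3K$ and $\|\nabla^2P\|\le8$. It vanishes on the disc of radius $c/2$ about the origin. Its Hessian is supported on two \emph{strips}, where the argument of one hinge lies in $[0,K]$. Both strips miss that disc. The cut \emph{catches} $(x,y)$ if
\begin{align}
x\ge1\qquad\text{and}\qquad\max(y-bx,\;ax-y)\ge c+2K+2.
\end{align}

Put $[a_0,b_0]\triangleq[0,1]$. A finite or infinite sequence of cuts is \emph{admissible} if, for each $j\ge1$,
\begin{enumerate}
\item $[a_j,b_j]\subset(a_{j-1},b_{j-1})$ and $c_j\ge2j$; and
\item the disc of radius $c_j/2$ contains every point that lies in two strips of earlier cuts.
\end{enumerate}
The earlier strips have distinct slopes, so their pairwise intersections are bounded. Hence every large enough $c_j$ is admissible.

We choose cut $j$ from a \emph{menu} of size $I\ge2$. Divide $[a_{j-1},b_{j-1}]$ into $2I+1$ equal closed intervals, and take the even-numbered ones as candidates for $[a_j,b_j]$. All candidates share $c_j$ and $K_j$. Let
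\begin{align}
w_j\triangleq\frac{b_{j-1}-a_{j-1}}{4I+2}\qquad\text{and}\qquad X_j\triangleq\frac{c_j+2K_j+2}{w_j}.\label{X}
\end{align}
The candidate intervals are at least $2w_j$ apart, so $y/x$ is at distance less than $w_j$ from at most one of them. Therefore,
\begin{align}
\text{a point with }x\ge X_j\text{ is caught by all but at most one cut on the menu.}\label{menu}
\end{align}

\subsection{Hiding a cut}\label{sec:hide}

For $J=0,1,\ldots,\infty$, \emph{stage} $J$ of a construction is the problem
\begin{align}
\hL(\cdot\,;e)=-\kappa*A_J(\cdot\,,e),\qquad\text{where}\qquad
A_J(\omega,e)\triangleq f_0(x)+\sum_{j=1}^JB_j(e)\,Q_j(\omega).\label{A}
\end{align}
Here $f_0$ and $Q_j$ are smooth and nonnegative. The \emph{spike} $B_j$ depends on the algorithm and on an integer $n_j$, as follows.

Divide $(2^{-j},2^{1-j})$ into $2^jn_j$ equal open cells. Run the algorithm on stage $j-1$ until time $n_j$. It selects seeds from at most $n_j$ cells, so some cell $S_j$ is visited with probability at most $2^{-j}$. Fix once a smooth probability density, bounded by $2$ and compactly supported in $(0,1)$. Let $B_j$ be that density rescaled to $S_j$. Then
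\begin{align}
\E B_j=1\qquad\text{and}\qquad\E B_j^2\le\sup B_j\le2\cdot4^jn_j.\label{spike}
\end{align}
We say that $Q_j$ is \emph{hidden until} $n_j$. The cells are disjoint and accumulate only at $0$, so $A_\infty$ is smooth on $\R^2\times(0,1)$.

A \emph{wedge problem} has $f_0=h$ and $Q_j=P_j$, the penalties of an admissible sequence of cuts. All its sampled objectives are concave. Only finitely many penalties are nonzero on any disc, so its noise is locally bounded. A \emph{finite} wedge problem, one with $J<\infty$, has bounded noise. There are countably many finite wedge problems.

\subsection{A model with the same objective}\label{sec:model}

Let $z=(u,t,e)\in\R^2\times\R\times(0,1)$. Under the base distribution, $u$ has the standard Gaussian density $\varphi$, the variables $v$ and $e$ are uniform on $(0,1)$, and the three are independent. Fix a smooth even function $\psi\ge0$, supported in the unit disc, with $\psi(0)=2$. The variational family is
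\begin{align}
g_\omega(u,v,e)\triangleq\big(u,\;v+\psi(u-\omega),\;e\big).\label{family}
\end{align}
In words, it is an additive coupling layer~\cite{nice} with one localized unit, whose center is the parameter. The map preserves volume, so $q_\omega(g_\omega(u,v,e))=\varphi(u)$.

Let $\chi(t)$ be the multiple of $\rho(t-1)+\rho(-t)$ for which
\begin{align}
\kappa(u)\triangleq\int_0^1\chi(v+\psi(u))\,dv
\end{align}
integrates to one. Because $\chi$ vanishes on $[0,1]$, this is a valid kernel. We use it throughout. Choose $\alpha>0$ such that $h(u_1)\ge\alpha\varphi(u)$ for all $u$. Given a wedge problem, define
\begin{align}
p(z)\triangleq\underbrace{Z^{-1}\varphi(u)\exp\{-\alpha\chi(t)\}}_{\text{prior}}\;
\underbrace{\exp\big\{-\chi(t)\,[A_J(u,e)/\varphi(u)-\alpha]\big\}}_{\text{likelihood}},\label{model}
\end{align}
where $Z<\infty$ normalizes the prior. The likelihood lies in $(0,1]$, so it is that of one binary observation, and the posterior is proper. The log density is smooth. The estimator in Equation~\ref{elbo} equals
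\begin{align}
-\chi\big(v+\psi(u-\omega)\big)\,\frac{A_J(u,e)}{\varphi(u)}-\log Z.\label{estimator}
\end{align}
Its expectation is $-\kappa*\E A_J(\cdot\,,e)-\log Z$. Up to a constant, this is the objective of the wedge problem. The first term of Expression~\ref{estimator} vanishes unless $\|u-\omega\|\le1$. Hence the estimator and its derivatives are bounded, uniformly in $(u,v,e)$, for $\omega$ in any disc.

\section{Failure to converge}

The proofs rest on two lemmas, which appear at the end of this section. Lemma~\ref{lem:geometry} says that the gradient is small only where $x$ is large, and that it is large at every caught point. Lemma~\ref{lem:hide} says that, until time $n_j$, the algorithm is unlikely to notice the difference between stage $j-1$ and the final problem. Call a problem \emph{concave} if its objective is concave and satisfies Condition~\ref{cond:L}.

\begin{theorem}\label{thm:main}
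Let $D\ge2$ and fix an algorithm.
\begin{enumerate}
\item[(a)] Suppose that $\liminf_n\|\nabla\cL(\omega_n)\|=0$ a.s.\ on every concave problem with bounded noise. Then there is a concave problem with locally bounded noise on which
\begin{align}
\limsup_{n\to\infty}\|\nabla\cL(\omega_n)\|=\infty\qquad\text{and}\qquad\liminf_{n\to\infty}\cL(\omega_n)=-\infty\qquad\text{a.s.}\label{fail}
\end{align}
\item[(b)] Suppose the same only for those problems whose objective has a maximizer. Then Equation~\ref{fail} holds on a concave problem that has a maximizer and integrable noise.
\end{enumerate}
\end{theorem}

Convergence in probability gives almost sure convergence along a subsequence, so it implies these hypotheses. The theorem therefore gives every ``no'' in Table~\ref{tab}.

\begin{proof}
(a) We build a wedge problem by induction, starting from $n_0=0$. Given stage $j-1$, let $K_j=j$, take an admissible $c_j$, and form the menu of size $2^j$. Run the algorithm on stage $j-1$, and let
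\begin{align}
\tau_j\triangleq\min\{n\ge j:x_n\ge X_j\}.
\end{align}
This stage is concave and has bounded noise. By Lemma~\ref{lem:geometry}(ii), its gradient is bounded away from zero on $\{x\le X_j\}$. The hypothesis then makes $\tau_j$ finite almost surely.

Choose $n_j>n_{j-1}$ with $\PP(\tau_j>n_j)\le2^{-j}$. By Statement~\ref{menu}, some cut on the menu catches $\omega_{\tau_j}$ with probability at least $1-2^{-j}$. Make it cut $j$, and hide its penalty until $n_j$.

Now run the algorithm on stage $\infty$. By Lemma~\ref{lem:hide}, with probability at least $1-4\cdot2^{-j}$ it reports, at some time $n\ge j$, a point caught by cut $j$. By Lemma~\ref{lem:geometry}(iii), that point has $\|\nabla\cL\|\ge j$ and $\cL\le-j^2$. By the Borel--Cantelli lemma, this almost surely happens for all large $j$.

(b) We replace $h$ with a sequence of faint slopes, each of which levels off and is later canceled. Let $H_X(x)\triangleq\rho(X+2-x)$. This convex function has derivative $-1$ for $x\le X+1$, and it vanishes for $x\ge X+2$. With $K_j$, the menus, and $X_j$ as in part (a), let $\epsilon_j\triangleq2^{-j}/X_j$. In Equation~\ref{A}, take
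\begin{align}
f_0\triangleq\epsilon_1H_{X_1}\qquad\text{and}\qquad
Q_j\triangleq P_j+\epsilon_{j+1}H_{X_{j+1}}+\epsilon_j\big(H_0+X_j-H_{X_j}\big).
\end{align}
Because $\rho$ is $1$-Lipschitz, $Q_j\ge0$. The definition is not circular: $c_{j+1}$ and $X_{j+1}$ can be fixed as soon as cut $j$ is chosen. The sum telescopes to
\begin{align}
\E A_J(\cdot\,,e)=\epsilon_{J+1}H_{X_{J+1}}+\sum_{j=1}^J\epsilon_j(H_0+X_j)+\sum_{j=1}^JP_j,\label{telescope}
\end{align}
where the first term is absent for $J=\infty$. On any disc, $Q_j$ and its first two derivatives are $O(2^{-j})$. Since $\E B_j=1$, stage $\infty$ satisfies Condition~\ref{cond:int}. The finite stages have bounded noise. Lemma~\ref{lem:geometry} applies to every stage.

Let $\theta$ lie in all the intervals $[a_j,b_j]$ with $j\le J$. For large $x$, each hinge in Equation~\ref{telescope} vanishes on the unit disc about $(x,\theta x)$. So every stage has a maximizer. By Lemma~\ref{lem:geometry}(ii), stage $j-1$ has $\|\nabla\cL\|\ge\epsilon_j/\sqrt2$ on $\{x\le X_j\}$. Hence $\tau_j$ is again finite, and the rest of the proof of part (a) applies unchanged.
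\end{proof}

A \emph{black-box VI algorithm} knows the variational family. At each time it selects any point $z$, receives $\log p(z)$ and all derivatives of $\log p$ at $z$, and reports a parameter. Importance sampling, control variates, and quadrature are all permitted.

\begin{theorem}\label{thm:vi}
Fix the variational family of Equation~\ref{family}. For every black-box VI algorithm, there is a model with a smooth log density and a proper posterior such that
\begin{enumerate}
\item the ELBO is concave and satisfies Condition~\ref{cond:L};
\item the reparameterized estimator has locally bounded noise; and
\item $\|\nabla\cL(\omega_n)\|$ does not converge to zero in probability.
\end{enumerate}
\end{theorem}

\begin{proof}
The models of Equation~\ref{model} have the first two properties, by Section~\ref{sec:model} and Lemma~\ref{lem:geometry}(i). If the algorithm fails on one with $J<\infty$, we are done. Otherwise, regard the last coordinate of each query $z=(u,t,e)$ as its seed. The spike $B_j$ vanishes near every $e\notin S_j$, so it does not affect the answer to a query with such a seed. That is the only property of the answers used in Lemma~\ref{lem:hide} and Theorem~\ref{thm:main}(a). The same induction therefore yields a model on which Equation~\ref{fail} holds.
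\end{proof}

A cut that stays hidden for $n$ draws creates noise of order $\sqrt n$. An envelope $\Phi$ permits such noise only beyond radius $\Phi^{-1}(\sqrt n)$. The next theorem shows that a convergent algorithm must respect this radius, even on a problem that has no such cut.

\begin{theorem}\label{thm:speed}
Let $D\ge2$. Suppose an algorithm converges in probability on every concave problem in $\mathcal P(\Phi)$. Then there are a finite wedge problem and an integer $C\ge1$ such that
\begin{align}
\PP\big(x_n\le C\,\Phi^{-1}(C\sqrt n)\big)\ge\tfrac12\qquad\text{for all }n\ge C.\label{limit}
\end{align}
This problem is concave and has bounded noise. With $R_n\triangleq C\,\Phi^{-1}(C\sqrt n)+3$, it satisfies
\begin{align}
\PP\left(\|\nabla\cL(\omega_n)\|\ge\frac1{2R_n\log^2R_n}\right)\ge\frac12\qquad\text{for all }n\ge C.\label{slow}
\end{align}
\end{theorem}

\begin{proof}
Inequality~\ref{slow} follows from Inequality~\ref{limit} and Lemma~\ref{lem:geometry}(ii), because $|h'|$ is nonincreasing and $|h'(R)|=1/(R\log^2R)$ for $R\ge3$.

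Suppose that no finite wedge problem and $C$ satisfy Inequality~\ref{limit}. We build a wedge problem on which the algorithm fails. Given stage $j-1$, use $K_j=1$ and a menu of size two. This fixes $w_j$. For every integer $C$ there is an $n\ge C$ such that, on stage $j-1$,
\begin{align}
\PP(x_n>Cr)>\tfrac12,\qquad\text{where}\qquad r\triangleq\Phi^{-1}(C\sqrt n).
\end{align}
As $C\to\infty$, so does $r$. Take $C>\max(n_{j-1},\,16\cdot4^j)$ so large that $c_j\triangleq\lceil2r+2\rceil$ is admissible and
\begin{align}
X_j\le(2r+7)/w_j\le Cr.
\end{align}
Let $n_j\triangleq n$. By Statement~\ref{menu}, one of the two cuts catches $\omega_{n_j}$ with probability at least $1/4$. Make it cut $j$, and hide its penalty until $n_j$.

This cut contributes $-(B_j-1)\,\kappa*P_j$ to $\hL-\cL$. The contribution vanishes on the disc of radius $r$. For $R>r$, Inequality~\ref{spike} shows that it adds at most
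\begin{align}
11\cdot2^j\sqrt{2n_j}\;\le\;16\cdot2^j\,\Phi(r)/C\;\le\;2^{-j}\Phi(R)
\end{align}
to $\sigma(R)$. Summing over $j$, stage $\infty$ has $\sigma\le\Phi$. It is therefore a concave problem in $\mathcal P(\Phi)$. Yet by Lemmas~\ref{lem:geometry}(iii) and~\ref{lem:hide}, it has
\begin{align}
\PP\big(\|\nabla\cL(\omega_{n_j})\|\ge1\big)\ge\tfrac14-2^{1-j}\qquad\text{for all }j,
\end{align}
a contradiction.
\end{proof}

\begin{lemma}\label{lem:geometry}
Let $f$ be smooth, convex, nonnegative, and nonincreasing, with $f''$ bounded. For an admissible sequence of cuts, let $F(x,y)\triangleq f(x)+\sum_jP_j(x,y)$ and $\cL\triangleq-\kappa*F$. Then:
\begin{enumerate}
\item[(i)] $\cL$ is concave and satisfies Condition~\ref{cond:L};
\item[(ii)] $\|\nabla\cL(x,y)\|\ge|f'(x+1)|/\sqrt2$ everywhere;
\item[(iii)] $\|\nabla\cL\|\ge K_j$ and $\cL\le-K_j^2$ at every point caught by cut $j$.
\end{enumerate}
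\end{lemma}

\begin{proof}
(i) The sum is locally finite, so $F$ is smooth, convex, and nonnegative. Consider a point that lies in some strip, and let $j$ be the last cut with a strip through it. The point is outside the disc of radius $c_j/2$, so it lies in at most one earlier strip. It thus lies in at most three strips in all. Each adds at most $4$ to the norm of the Hessian. Hence $\|\nabla^2F\|\le\sup f''+12$. Convolution with $\kappa$ preserves these properties.

(ii) Let $\theta\in[0,1]$ lie in every $[a_j,b_j]$. In the direction $(1,\theta)$, the arguments of the hinges change at rates $\theta-b_j\le0$ and $a_j-\theta\le0$. So, at each $(x',y')$ within distance one of $(x,y)$,
\begin{align}
(1,\theta)^\intercal\nabla F(x',y')\le f'(x')\le f'(x+1)\le0.
\end{align}
Average this inequality against $\kappa$.

(iii) Suppose that $x\ge1$ and $y-b_jx\ge c_j+2K_j+2$. The other case is symmetric. Within distance one of $(x,y)$, we have $x'\ge0$ and $y'-b_jx'-c_j\ge2K_j$. The first hinge of $P_j$ then has slope $K_j$ and value at least $K_j^2$. Also, $y'>b_jx'\ge a_ix'$ for every $i$, so the second hinge of every penalty is inactive. All other terms are nonnegative and nondecreasing in $y$. Hence $\partial_yF\ge K_j$ and $F\ge K_j^2$ there. Average again.
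\end{proof}

\begin{lemma}\label{lem:hide}
Suppose each $Q_j$ is hidden until $n_j$, where $n_1<n_2<\cdots$. Run the algorithm on all stages with the same internal randomness. With probability at least $1-2^{1-j}$, its runs on stages $j-1$ and $\infty$ agree through time $n_j$.
\end{lemma}

\begin{proof}
Let $E_i$ be the event that the run on stage $i-1$ selects a seed in $S_i$ by time $n_i$. Then $\sum_{i\ge j}\PP(E_i)\le2^{1-j}$. Suppose no $E_i$ with $i\ge j$ occurs. Stages $i-1$ and $i$ give the same answers outside $S_i$, so their runs agree through time $n_i\ge n_j$. Thus all finite stages from $j-1$ onward share one run through time $n_j$. That run avoids every $S_i$ with $i\ge j$. Stage $\infty$ gives the same answers along it.
\end{proof}

\section{Matching algorithms}\label{sec:upper}

We now show that the lower bounds are sharp. Our algorithms draw independent seeds and work with the average $\bL_n$ of the first $n$ sampled objectives. Those in Sections~\ref{sec:env} and~\ref{sec:stat} are not meant to be computationally efficient. Ties are broken measurably, and the origin is reported whenever a rule specifies no point. Let
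\begin{align}
Z_{n,R}\triangleq\sup_{\|\omega\|\le R}\|\nabla\bL_n(\omega)-\nabla\cL(\omega)\|.
\end{align}

We use three facts. First, averages of iid integrable random elements of a separable Banach space converge almost surely to their mean~\cite{ledoux}. By Condition~\ref{cond:int}, $\bL_n$ and its first two derivatives therefore converge to those of $\cL$, uniformly on every ball, almost surely.

Second, under Condition~\ref{cond:L}, with $\Delta\triangleq\sup\cL-\cL(0)$,
\begin{align}
\min_{\|\omega\|\le R}\|\nabla\cL(\omega)\|\le2\Delta/R.\label{near}
\end{align}
For $\Delta>0$, a maximizer of $\cL(\omega)-\Delta\|\omega\|^2/R^2$ lies in the ball and meets the bound. For $\Delta=0$, the origin does.

The third fact is a standard maximal inequality, proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:uniform}
There is a constant $C_D$ such that, for $n\ge2$, $R\le n$, and $T\in(0,\infty]$,
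\begin{align}
\E Z_{n,R}\le C_D\sqrt{\frac{\log n}{n}}\;\big(\E[M_R^2;\,M_R\le T]\big)^{1/2}+2\,\E[M_R;\,M_R>T].
\end{align}
\end{lemma}

\subsection{With an envelope}\label{sec:env}

\begin{theorem}\label{thm:envelope}
For every envelope $\Phi$, some algorithm converges almost surely on all of $\mathcal P(\Phi)$. On the problems in $\mathcal P(\Phi)$ with bounded noise, it satisfies
\begin{align}
\|\nabla\cL(\omega_n)\|=O\left(\frac1{\Phi^{-1}\big(\sqrt n/(5\log^3n)\big)}+\frac{\log^2n}{\sqrt n}\right)\qquad\text{a.s.}
\end{align}
\end{theorem}

\begin{proof}
Let $k=\lfloor\log_2n\rfloor$ and $N=2^k$. For large $k$, let $r_k\triangleq\min\{N,\Phi^{-1}(\sqrt N/k^3)\}$. Report a minimizer of $\|\nabla\bL_N\|$ on the ball of radius $r_k$. By Inequality~\ref{near},
\begin{align}
\|\nabla\cL(\omega_n)\|\le2\Delta/r_k+2Z_{N,r_k}.
\end{align}
By Lemma~\ref{lem:uniform} with $T=\infty$ and Markov's inequality, $Z_{N,r_k}\le k^2\sigma(r_k)/\sqrt N$ except with probability $O(k^{-3/2})$. So this bound almost surely holds for all large $k$. It is $O(1/k)$ on $\mathcal P(\Phi)$, and it is $O(k^2/\sqrt N)$ if the noise is bounded. Finally, $\sqrt N/k^3\ge\sqrt n/(5\log^3n)$.
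\end{proof}

For $\Phi(R)=1+R^a$ with $a\ge1$, Theorems~\ref{thm:speed} and~\ref{thm:envelope} both give $n^{-1/(2a)}$, up to powers of $\log n$. For $\Phi(R)=\exp R$, both give $1/\log n$, up to powers of $\log\log n$. These rates are for problems with bounded noise, all of which a less cautious algorithm (take $a=1$) solves at nearly the rate $n^{-1/2}$.

The two theorems also identify exactly what must be known about the growth of the noise.

\begin{corollary}
Let $D\ge2$, and let $\mathcal S$ be a nonempty set of envelopes. Some algorithm converges on all of $\bigcup_{\Phi\in\mathcal S}\mathcal P(\Phi)$, almost surely or in probability, if and only if there is an envelope $\Phi_*$ such that $\Phi=O(\Phi_*)$ for every $\Phi\in\mathcal S$.
\end{corollary}

\begin{proof}
Given $\Phi_*$, apply Theorem~\ref{thm:envelope}. Conversely, fix an algorithm that converges in probability. On each finite wedge problem $W$, Lemma~\ref{lem:geometry}(ii) gives $x_n\to\infty$ in probability. For positive integers $C$ and $i$, let $n$ be the first time $n\ge C$ with $\PP(x_n>Ci)>1/2$, and put $G_{W,C}(i)\triangleq C\sqrt n$.

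Given $\Phi\in\mathcal S$, take $W$ and $C$ from Theorem~\ref{thm:speed}. At the time just defined, the event $\{x_n>Ci\}$ must intersect the event in Inequality~\ref{limit}. Hence $\Phi(i)\le G_{W,C}(i)$ for all $i$. There are countably many functions $G_{W,C}$. List them as $G_1,G_2,\ldots$, and take any envelope with $\Phi_*(R)\ge\max_{m\le\lceil R\rceil}G_m(\lceil R\rceil)$ for $R\ge1$.
\end{proof}

\subsection{Without an envelope}\label{sec:stat}

Theorem~\ref{thm:main}(a) uses an objective with no stationary point, Theorem~\ref{thm:main}(b) uses noise that is barely integrable, and both use two variables. Each of these features is needed. Part (a) below adapts the shrinking-tolerance tests of Cover~\cite{cover} and of Dembo and Peres~\cite{dembo}. The latter found a similar divide, between first and higher moments, for testing hypotheses about a mean.

\begin{theorem}\label{thm:free}
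(a) Let $\Psi$ be positive, nondecreasing, and unbounded. Some algorithm converges almost surely on every problem that has a stationary point and satisfies $\E[M_R\Psi(M_R)]<\infty$ for all $R$.

(b) For $D=1$, some algorithm converges almost surely on every problem that satisfies Condition~\ref{cond:L}.
\end{theorem}

\begin{proof}
(a) Choose increasing integers $N_k\ge2$ with $N_k^{-1/4}\sqrt{\log N_k}+1/\Psi(N_k^{1/4})\le4^{-k}$. For $N_k\le n<N_{k+1}$, report a point of least norm at which $\|\nabla\bL_{N_k}\|\le2^{-k}$.

Let $R$ be the norm of a stationary point. We have $\E[M_R;M_R>T]\le\E[M_R\Psi(M_R)]/\Psi(T)$. Lemma~\ref{lem:uniform} with $T=N_k^{1/4}$ then gives $\E Z_{N_k,R}=O(4^{-k})$. So, almost surely, $Z_{N_k,R}\le2^{-k}$ for all large $k$. For such $k$, the stationary point passes the test. The report therefore has norm at most $R$, and its true gradient has norm at most $2^{1-k}$.

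(b) If $\bL_n'(0)\ge0$, report the first zero of $\bL_n'$ in $[0,n]$, or $n$ if there is none. Otherwise do the same toward $-n$. By symmetry, consider only times of the first kind.

If $\cL'(b)<0$ for some $b>0$, then eventually each report is a zero of $\bL_n'$ in $[0,b]$. Its gradient is at most $Z_{n,b}\to0$ in absolute value. Otherwise $\cL'$ is nonnegative, integrable, and Lipschitz on $[0,\infty)$, so it tends to zero. Given $\epsilon>0$, take $b$ such that $\cL'\le\epsilon$ beyond $b$. For $n>b$, the report either exceeds $b$ or is a zero of $\bL_n'$ in $[0,b]$. Its gradient is at most $\max(\epsilon,Z_{n,b})$.
\end{proof}

The form of Theorem~\ref{thm:main} is also sharp. Under Condition~\ref{cond:L}, visiting each point of a countable dense set infinitely often gives $\liminf\|\nabla\cL(\omega_n)\|=0$. For fixed $\epsilon>0$, reporting a point of least norm with $\|\nabla\bL_n\|\le\epsilon$ gives $\limsup\|\nabla\cL(\omega_n)\|\le\epsilon$, because Inequality~\ref{near} eventually confines the reports to a ball. Either guarantee is available without a noise bound, but no algorithm has both.

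\subsection{Restarting TrustVI}

The experiments in~\cite{trustvi} use mean-field Gaussian families. For these, the need for noise bounds can be removed by combining sample-path optimization~\cite{robinson} with returns to the starting point, as in~\cite{chenzhu}. \emph{Restarted TrustVI}, at time $n$, performs $n$ iterations of TrustVI on the fixed function $\bL_n$, using its exact values, gradients, and Hessians. It always begins at the origin, with the same radius $\delta_0$. It reports the iterate at which $\|\nabla\bL_n\|$ is least.

\begin{theorem}\label{thm:restart}
Restarted TrustVI converges almost surely on every problem whose objective has bounded superlevel sets. In particular, it converges for the mean-field Gaussian family, parameterized by means and log standard deviations, whenever the posterior is proper and Condition~\ref{cond:int} holds.
\end{theorem}

\begin{proof}
Choose $R$ such that $\cL\le\cL(0)-1$ outside the ball of radius $R$. Almost surely, for all large $n$, on the ball of radius $R+\delta_{\max}$ we have $|\bL_n-\cL|<1/2$ and a bound on $\|\nabla^2\bL_n\|$ that does not depend on $n$. Steps have length at most $\delta_{\max}$, and accepted steps increase $\bL_n$. By induction, the iterates stay in the ball of radius $R$. Lemma~\ref{lem:exact} below gives $\|\nabla\bL_n(\omega_n)\|\to0$, and $Z_{n,R}\to0$ gives the first claim.

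For the second, let $\pi$ be the posterior. The ELBO is a constant minus $\mathrm{KL}(q_\omega\|\pi)$, and for every event $S$,
\begin{align}
\mathrm{KL}(q_\omega\|\pi)\ge q_\omega(S)\log(1/\pi(S))-\log2.
\end{align}
Consider any unbounded sequence of parameters. Along a subsequence, some coordinate $z_i$ either has a mean or standard deviation that diverges, or has a mean that tends to a limit $\mu$ and a standard deviation that tends to zero. Take $S=\{|z_i|>T\}$ in the first case and $S=\{|z_i-\mu|<1/T\}$ in the second. For every $T$, eventually $q_\omega(S)\ge1/2$, whereas $\pi(S)\to0$ as $T\to\infty$. So the ELBO tends to $-\infty$ along the subsequence.
\end{proof}

\begin{lemma}\label{lem:exact}
Run TrustVI with exact values, gradients, and Hessians. Suppose the Hessian has norm at most $\Lambda$ along all proposed steps, and the total gain is at most $\Delta$. For every $\epsilon>0$, an iterate with gradient norm below $\epsilon$ occurs within a number of iterations that depends only on $\epsilon$, $\Lambda$, $\Delta$, and the parameters of TrustVI.
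\end{lemma}

Appendix~\ref{app} gives the proof, which is the usual one for trust regions. Without restarts, the first claim of Theorem~\ref{thm:restart} is false, even for a quadratic.

\begin{proposition}
Let $D=1$. Run TrustVI with minibatch Hessians. Let its minibatch sizes be positive and finite, and chosen by any rule from the values and derivatives it has computed at its iterates and proposed points. For every $\epsilon>0$, there is a problem with locally bounded noise and $\cL(\omega)=-\omega^2/2$ on which the iterates tend to infinity with probability at least $1-\epsilon$.
\end{proposition}

\begin{proof}
First run TrustVI on the noiseless problem $\hL=-h$. Accepted steps move to the right, and by Lemma~\ref{lem:exact} the gradient becomes arbitrarily small. So the iterates tend to infinity, and each bounded set contains finitely many evaluations.

Let $(\zeta_j)_{j\ge1}$ be a smooth, locally finite partition of unity on $\R$ with compact supports. Choose $n_j$ such that, with probability at least $1-\epsilon2^{-j-1}$, at most $n_j$ evaluations occur in the support of $\zeta_j$. Divide $(2^{-j},2^{1-j})$ into at least $2^{j+1}n_j/\epsilon$ cells. For some cell, the probability that it contains the seed of one of the first $n_j$ such evaluations is at most $\epsilon2^{-j-1}$. Put a spike $B_j$ on that cell, and let
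\begin{align}
\hL(\omega;e)\triangleq-h(\omega)+\sum_jB_j(e)\,\zeta_j(\omega)\big(h(\omega)-\omega^2/2\big).
\end{align}
The objective is $-\omega^2/2$, and the noise is locally bounded. With probability at least $1-\epsilon$, no evaluation in the noiseless run is affected by the sum. The two runs then agree forever.
\end{proof}

\section{Conclusions}

The noise parameters in the analysis of TrustVI cannot be replaced by estimates. Under the same conditions on the problem, no algorithm that lacks such information is guaranteed to converge. What is needed is an eventual bound on the growth of the noise, and a generous bound slows the algorithm even on problems where it is not needed. The obstruction comes from objectives with unbounded superlevel sets. It can arise for a flow with one coupling layer, but not for mean-field Gaussian approximations to a proper posterior. Our flow was designed for the proof, and we do not know which of the flows in common use share its behavior.

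\appendix
\section{Additional proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:uniform}]
The function $\nabla\hL(\omega;e)-\nabla\cL(\omega)$ has mean zero. Split it according to whether $M_R(e)\le T$, and center each part. The part with $M_R>T$ contributes at most $2\E[M_R;M_R>T]$.

Let $\xi(\omega;e)$ be the other part before centering, and let $M\triangleq M_R\mathbf 1\{M_R\le T\}$. On the ball, $\xi(\cdot\,;e)$ is bounded by $M(e)$ and is $M(e)$-Lipschitz. Take an $n^{-1/2}$-net $\mathcal N$ of the ball with $|\mathcal N|\le(3n^{3/2})^D$. Restricting the supremum to $\mathcal N$ changes its expectation by at most $2\E M/\sqrt n$.

Fix a coordinate $d$, and let $s_1,\ldots,s_n$ be independent random signs. By symmetrization~\cite{ledoux}, and then by the bound for a maximum of subgaussian variables given the seeds,
\begin{align}
\E\max_{\omega\in\mathcal N}\Big|\frac1n\sum_{i=1}^n\xi_d(\omega;e_i)-\E\xi_d(\omega;e)\Big|
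&\le\frac2n\,\E\max_{\omega\in\mathcal N}\Big|\sum_{i=1}^ns_i\,\xi_d(\omega;e_i)\Big|\\
&\le\frac2n\sqrt{2\log(2|\mathcal N|)}\;\E\Big(\sum_{i=1}^nM(e_i)^2\Big)^{1/2}\\
&\le2\sqrt{2\log(2|\mathcal N|)\,\E M^2/n}.
\end{align}
Summing over the $D$ coordinates completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exact}]
Consider the iterations before the gradient norm first falls below $\epsilon$. Comparison with a full step along the gradient gives $m_k'\ge\epsilon\delta_k-\Lambda\delta_k^2/2$. Taylor's theorem gives $|\ell_k'-m_k'|\le\Lambda\delta_k^2$. Suppose that
\begin{align}
\delta_k\le\delta_*\triangleq\min\left(\frac{\epsilon}{4\Lambda},\frac{\eta\epsilon}{2\lambda}\right).
\end{align}
Then $m_k'\ge\epsilon\delta_k/2$ and $\ell_k'\ge m_k'/2\ge\eta m_k'\ge\lambda\delta_k^2$. By Inequality~\ref{accept}, the step is accepted.

The radius therefore never falls below $\delta_{\min}\triangleq\min(\delta_0,\delta_*/\gamma)$. Each accepted step gains at least $\lambda\delta_{\min}^2$, so there are at most $\Delta/(\lambda\delta_{\min}^2)$ of them. By the rule for the radius, rejections outnumber acceptances by at most $\log_\gamma(\delta_0/\delta_{\min})$.
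\end{proof}

\end{document}
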